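\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}

\title{Uniform convergence of the V-cycle multigrid method for heterogeneous nonlocal models with non-Galerkin coarse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the one-dimensional nonlocal model with constant kernel, the Galerkin two-grid method is known to converge uniformly [Chen and Deng, \emph{SIAM J. Matrix Anal. Appl.}, 38 (2017), pp.~869--890]. In computations the V-cycle is used instead, and its coarse matrices can be generated simply by doubling the mesh size. We prove that this V-cycle converges uniformly with one damped Jacobi step for every nonincreasing kernel. The bound is independent of the kernel, the horizon, the mesh size and the number of levels. It is a special case of a theorem for nonlocal diffusion and bond-based peridynamics on uniform grids in a cube of any dimension. There the bond weights may be a nonincreasing radial profile times a coefficient that is bounded above and below and has bounded variation along grid lines, so the matrices need not be Toeplitz. The bond-based case also needs diagonal bonds comparable to the axial ones. The coarse matrices are either the Galerkin ones or are obtained by splitting bonds, which for the one-dimensional model is the same as doubling the mesh size. We also show that the approximation property previously proposed for analyzing the V-cycle is false.
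\end{abstract}

\section{Introduction}
Nonlocal models describe fracture in peridynamics \cite{Silling} and jump processes in diffusion \cite{DGLZ}. Points interact over distances up to a horizon $\delta$. The discrete operator resembles a second order elliptic operator on scales above $\delta$, and an operator of lower order, possibly zero, on scales below $\delta$. Since the ratio of $\delta$ to the mesh size $h$ varies widely in applications, a linear solver should converge uniformly in both parameters.

Chen and Deng \cite{CD} studied the multigrid method (MGM) for the difference scheme of Tian and Du \cite{TD} in one dimension. For the constant kernel and $\delta=ch^\beta$, $\beta\ge0$, they bounded the convergence factor of the Galerkin two-grid method (TGM) by $\sqrt{1-\eta/6}$, where $\eta=2\omega(1-\omega)$ and $\omega$ is the Jacobi weight. Their V-cycle estimate requires $\delta\le h$, in which case the matrix is the discrete Laplacian. They also observed bounded iteration counts when the coarse matrices are generated by doubling the mesh size. Two-grid estimates for further structured nonlocal systems are given in \cite{CCS,CES}. Uniform multilevel estimates are known for matrix algebras with a fixed polynomial symbol \cite{ADS} and for Galerkin discretizations of operators of fractional order \cite{BNWX,FHMP,JX}. The closest horizon-robust result is that of Lu, Nie, Zhang and Zhang \cite{LNZZ}. It concerns finite elements on Lipschitz polyhedra with scalar, integrable, translation invariant kernels, and a preconditioner made of a local Poisson solver and a mass matrix.

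Three difficulties arise for the V-cycle applied to the nonlocal matrix itself. First, non-Galerkin V-cycles can diverge \cite{Wong}. Their classical theory uses a regularity assumption \cite{BPX} or treats small quadrature perturbations \cite{Goldstein}, whereas here the coarse form can differ from the Galerkin form by a fixed factor on oscillatory vectors. Second, the full approximation property fails (Proposition \ref{p4.3}). Third, for an integrable kernel the diagonal does not grow geometrically on the levels finer than $\delta$, and such growth is used in the regularity-free theory \cite{BP}.

This paper proves that the V-cycle with one Jacobi step satisfies
\[
\|I-B_JA_J\|_{A_J}\le\sqrt{1-\eta/\kappa}.
\]
For the scheme of \cite{CD,TD} with mesh doubling, $\kappa$ is an absolute constant, valid for all nonincreasing kernels (Theorem \ref{t4.1}). The general result, Theorem \ref{t3.8}, covers scalar and vector models on a cube with discontinuous coefficients. There $\kappa$ depends only on the dimension and on one constant $\Lambda$, which measures coercivity, the size of the coefficient, and its variation along grid lines. The proof has two main ingredients. Splitting each bond among coarse bonds produces a coarse form that dominates the Galerkin form. The levels on which the diagonal stagnates are handled by decomposing a vector along the resolvent of the fine operator.

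Section 2 describes the schemes and the MGM. The convergence theorem is proved in Section 3 and applied to the one-dimensional model in Section 4. Section 5 contains concluding remarks.

\section{Preliminaries: discrete models and multigrid method}
\subsection{The nonlocal operator and its discretization}
Let $\Omega=(0,b)^d$. We consider
\begin{equation}\label{2.1}
\int_{\mathbb R^d}\gamma(x,y)\big(u(x)-u(y)\big)\,dy=f(x),\qquad x\in\Omega,
\end{equation}
where $u$ takes values in $\mathbb R^n$ and is prescribed outside $\Omega$. The prescribed values affect only the right-hand side, so we take them to be zero.

Put $h_k=2^{-k}b$ and $G_k=h_k\mathbb Z^d$ for $0\le k\le J$, and $h=h_J$. Let $\phi_p^k$ be the multilinear hat function of the node $p\in G_k$, and let
\[
\M_k=\Big\{\sum_{p\in G_k\cap\Omega}v_p\phi_p^k:\ v_p\in\mathbb R^n\Big\},\qquad \{0\}=\M_0\subset\M_1\subset\dots\subset\M_J .
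\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R^d)$, and $(u,v)_k=h_k^d\sum_{x\in G_k}u(x)\cdot v(x)$, with norm $\|\cdot\|_k$. Every finite combination $v$ of the $\phi_p^k$, $p\in G_k$, satisfies
\begin{equation}\label{2.2}
\|v\|\le\|v\|_k\le3^{d/2}\|v\|,\qquad \|\nabla v\|\le Ch_k^{-1}\|v\|.
\end{equation}
We use these bounds without further mention. The Euclidean and spectral norms are denoted by $|\cdot|$, and the $\ell^1$ norm by $|\cdot|_1$. Set $\Delta_zu=u(\cdot+z)-u$ and
\[
\osc_k(F,\rho)=\max\{\|\Delta_yF\|_k:\ y\in G_k,\ |y|_1\le\rho\}.
\]
The triangle inequality gives $\osc_k(F,lh_j)\le l\osc_k(F,h_j)$ for $j\le k$ and $l\in\mathbb N$.

The stiffness matrix is defined by $(A_Ju,v)_J=a(u,v)$, where
\begin{equation}\label{2.3}
a(u,v)=\sum_{z\in G_J\setminus\{0\}}\nu(z)\,\big(\sigma(\cdot,z)\Delta_zu,\Delta_zv\big)_J .
\end{equation}
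Here $\nu\ge0$ is a profile with $0<\sum_z\nu(z)<\infty$, and the $n\times n$ matrix $\sigma(x,z)$ is the coefficient of the bond $(x,x+z)$. We call a function on $G_k$ \emph{$\Lambda$-regular} if its maximum norm and its total variation along each axis-parallel grid line are at most $\Lambda$. Our assumptions are the following.
\begin{itemize}
\item[(A1)] For each $z$, the function $\sigma(\cdot,z)$ is $\Lambda$-regular, with symmetric positive semidefinite values.
\item[(A2)] $\sum_z\nu(z)\osc_J(v,|z|_1)^2\le\Lambda\,a(v,v)$ for all $v\in\M_J$.
\end{itemize}
In particular, $A_J$ is symmetric positive definite. The next lemma verifies (A2) for the usual models.

\begin{lemma}\label{l2.1}
Let $\Lambda_0\ge1$ and $h\le\delta_0\le\infty$. Let $\nu(z)$ be a nonincreasing function of $|z|$ that vanishes for $|z|>\Lambda_0\delta_0$, and let $\sigma$ be symmetric positive semidefinite. Suppose that one of the following holds.
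\begin{itemize}
\item[(i)] $\sigma(x,z)\ge\Lambda_0^{-1}I$ whenever $|z|\le\delta_0$.
\item[(ii)] $n=d\ge2$ and $\sigma(x,z)\ge\Lambda_0^{-1}zz^T/|z|^2$ whenever $|z|\le\delta_0$. Moreover, $\delta_0\ge\sqrt2h$, and $\nu$ has the same value at $|z|=h$ and $|z|=\sqrt2h$.
\end{itemize}
Then {\rm(A2)} holds with a constant depending only on $d$ and $\Lambda_0$.
\end{lemma}
\begin{proof}
Scale so that $h=1$, and put $E(z)=I$ in (i) and $E(z)=zz^T/|z|^2$ in (ii). Both sides of (A2) are linear in $\nu=\int_0^\infty 1_{\{\nu>t\}}dt$. We may therefore assume that $\nu$ is the indicator of $0<|z|\le\rho$, where $1\le\rho\le\Lambda_0\delta_0$, and $\rho\ge\sqrt2$ in (ii). By Parseval's identity, the left side of (A2) is at most
$C\rho^d\int_{[-\pi,\pi]^d}\min(1,\rho^2|\xi|^2)|\hat v|^2d\xi$.
Let $r=\min(\rho,\delta_0)\ge\rho/\Lambda_0$ and $g(z)=|e^{iz\cdot\xi}-1|$. It suffices to show that
\begin{equation}\label{2.4}
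\sum_{0<|z|\le r}g(z)^2\,\zeta^TE(z)\zeta\ge c\,r^d\min(1,r^2|\xi|^2)
\end{equation}
for all real unit vectors $\zeta$ and all $\xi\in[-\pi,\pi]^d$.

Case 1: $r\ge r_0$, with $r_0=r_0(d)$ large. Take the ball of radius $r/4$ centered at $r\zeta/2$ in (ii), and at $re_1/2$ in (i). On it, $0<|z|\le r$ and $\zeta^TE(z)\zeta\ge3/4$. It contains a lattice cube $K$ with $q\ge\max(2,cr)$ points per side, and
\[
\sum_{z\in K}g(z)^2\ge2q^d\Big(1-\prod_{\alpha=1}^d|\psi(\xi_\alpha)|\Big),\qquad
\psi(t)=\frac{\sin(qt/2)}{q\sin(t/2)}=\frac1q\sum_{l=0}^{q-1}\cos\Big(\Big(l-\frac{q-1}2\Big)t\Big).
\]
For $|t|\le2\pi/q$ we have $0\le\psi(t)\le1-cq^2t^2$, and for $2\pi/q\le|t|\le\pi$ we have $|\psi(t)|\le\pi/(q|t|)\le1/2$. This gives \eqref{2.4}.

Case 2: $r<r_0$. Choose $\beta$ maximizing $g(e_\beta)$, so that $g(e_\beta)\ge c|\xi|$. This settles (i). In (ii), let $\alpha\ne\beta$. Since $g$ is even and subadditive, $g(e_\beta)\le g(e_\alpha)+g(e_\alpha+e_\beta)$ and $g(e_\alpha+e_\beta)\le2g(e_\beta)$. Hence
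\[
g(e_\beta)|\zeta_\alpha|\le g(e_\alpha)|\zeta_\alpha|+g(e_\alpha+e_\beta)|\zeta_\alpha+\zeta_\beta|+2g(e_\beta)|\zeta_\beta|.
\]
The square of each term on the right is at most a constant times the left side of \eqref{2.4}. So the same is true of $g(e_\beta)^2|\zeta|^2$, which proves \eqref{2.4}.
\end{proof}

\begin{example}\label{e2.1}
Let $\gamma(x,y)=\frac12(\lambda(x)+\lambda(y))\gamma_\delta(|y-x|)E(y-x)$. The choice $E=1$ is nonlocal diffusion, and $E(z)=zz^T/|z|^2$ is bond-based peridynamics. The midpoint rule for \eqref{2.1} gives \eqref{2.3} with $\nu(z)=\frac12h^d\gamma_\delta(|z|)$ and $\sigma(x,z)=\frac12(\lambda(x)+\lambda(x+z))E(z)$.

Suppose that $\gamma_\delta$ is nonincreasing and $0<\sum_z\nu(z)<\infty$. Suppose also that $\lambda$ lies between two positive constants and has uniformly bounded variation on axis-parallel lines, as for a composite with finitely many convex inclusions. In the bond-based case, assume in addition that $\gamma_\delta(h)/\gamma_\delta(\sqrt2h)$ is bounded, and move this ratio from $\nu$ to $\sigma$ at $|z|=h$. Then (A1) and (A2) hold with $\Lambda$ depending only on $d$ and these bounds. Quadrature factors that depend only on $z$ and are bounded above and below can also be absorbed in $\sigma$.
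\end{example}

\subsection{Coarse matrices and multigrid method}
The prolongation is the inclusion $\M_{k-1}\subset\M_k$, and we omit it from the notation. The restriction is full weighting, that is, $(I_k^{k-1}r,v)_{k-1}=(r,v)_k$ for $v\in\M_{k-1}$. The coarse matrices are given by $(A_ku,v)_k=a_k(u,v)$. In the \emph{Galerkin approach}, $a_k$ is the restriction of $a$ to $\M_k$.

The second approach, which we call \emph{bond splitting}, is as follows. Let $\lfloor x\rfloor_k$ be the result of rounding each coordinate of $x$ down to a multiple of $h_k$, and let $Z_k=\{0,h,\dots,h_k-h\}^d$. Given a bond $(x,y)$ of $G_J$ with $z=y-x$, and a shift $U\in Z_k$, put
\[
x'=\lfloor x+U\rfloor_k,\qquad y'=\lfloor y+U\rfloor_k,\qquad z'=y'-x'.
\]
Let $\E$ denote the average over $U$. The fraction of shifts with $x'=p$ is $\phi^k_p(x)$. Also, each $z'_\alpha$ is $z_\alpha$ rounded up or down, so it has the sign of $z_\alpha$ or vanishes, and its mean is $z_\alpha$. Therefore
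\begin{equation}\label{2.5}
\E\,u(x')=u(x)\quad(u\in\M_k),\qquad \E|z'|_1=|z|_1,\qquad |z-z'|_1\le dh_k.
\end{equation}
The last bound implies $|z|_1\le(d+1)|z'|_1$ if $z'\ne0$. Define
\begin{equation}\label{2.6}
a_k(u,v)=\sum_z\nu(z)\,h^d\sum_{x\in G_J}\E\Big[\frac{|z|_1}{|z'|_1}\big(v(y')-v(x')\big)^T\sigma(x,z)\big(u(y')-u(x')\big)\Big].
\end{equation}
Here and below, terms with $z'=0$ are omitted. Clearly $a_J=a$. Write $x+U=x'+s$. The map $(x,U)\mapsto(x',s,U)$ is a bijection from $G_J\times Z_k$ onto $G_k\times Z_k\times Z_k$, so
\begin{equation}\label{2.7}
a_k(u,v)=\sum_z\nu(z)\,\E_{s,U}\Big[\frac{|z|_1}{|z'|_1}\big(\sigma(\cdot+s-U,z)\Delta_{z'}u,\Delta_{z'}v\big)_k\Big],\qquad z'=\lfloor s+z\rfloor_k .
\end{equation}
This $z'$ comes from the bond $(0,z)$ and the shift $s$, so \eqref{2.5} applies to it.

Let $D_k$ be the block diagonal of $A_k$, with one $n\times n$ block per node.

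\medskip\noindent\textbf{Algorithm 1 (V-cycle).} Fix a coarsest level $1\le k_0<J$ and set $B_{k_0}=A_{k_0}^{-1}$. For $k>k_0$ and $r\in\M_k$, compute $B_kr$ as follows.
\begin{enumerate}
\item Starting from $v=0$, perform $m_1\ge0$ steps $v\leftarrow v+\omega_1D_k^{-1}(r-A_kv)$.
\item Set $v\leftarrow v+B_{k-1}I_k^{k-1}(r-A_kv)$.
\item Perform $m_2\ge0$ steps $v\leftarrow v+\omega_2D_k^{-1}(r-A_kv)$, and return $B_kr=v$.
\end{enumerate}
The TGM is the case $k_0=J-1$.

\begin{remark}
Bond splitting keeps all bond weights semidefinite, so scalar problems have M-matrices on every level. If the horizon is $\delta$, the stencil on level $k$ has radius at most $\lceil\delta/h_k\rceil$. With $N$ nodes and fixed $m_1,m_2$, one cycle costs $O(N\lceil\delta/h\rceil^d)$ operations. If $\sigma$ does not depend on $x$, the FFT gives $O(N\log N)$.
\end{remark}

\section{Convergence of the V-cycle MGM for nonlocal models}
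Throughout this section (A1) and (A2) hold, and the forms $a_k$ come either all from the Galerkin approach or all from bond splitting. The positive constants $c$ and $C$ depend only on $d$ and $\Lambda$. Let $Q_j$ be the $L^2$ projection onto $\M_j$, and put $W_j=Q_j-Q_{j-1}$. Define
\[
\theta_j(z)=\min(1,|z|_1/h_j),\qquad \mu_j=\sum_z\nu(z)\theta_j(z)^2,\qquad \|v\|_*^2=\sum_{j=1}^J\mu_j\|W_jv\|^2 .
\]
Then $0<\mu_{j-1}\le\mu_j\le4\mu_{j-1}$. No geometric growth of $\mu_j$ is assumed. We begin by comparing the forms on different levels.

\begin{lemma}\label{l3.1}
We have
\begin{align}
a_k(v,v)&\le a_{k-1}(v,v), && v\in\M_{k-1},\label{3.1}\\
|a_k(u,v)-a(u,v)|&\le C\mu_kh_k^2\|\nabla u\|\,\|\nabla v\|, && u,v\in\M_k.\label{3.2}
\end{align}
\end{lemma}
\begin{proof}
Only bond splitting needs a proof. Write $|X|_\sigma^2=X^T\sigma X$ for a fixed semidefinite $\sigma$. Let $X$ and $\ell\ge0$ be random variables with means $\bar X$ and $\bar\ell>0$, such that $X=0$ whenever $\ell=0$. Omitting the terms with $\ell=0$ and expanding the square, we get
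\begin{equation}\label{3.3}
\E\frac{|X|_\sigma^2}{\ell}-\frac{|\bar X|_\sigma^2}{\bar\ell}=\E\frac{|X-\ell\bar X/\bar\ell|_\sigma^2}{\ell}\ge0 .
\end{equation}

Each shift in $Z_{k-1}$ is uniquely of the form $U+h_k\epsilon$ with $U\in Z_k$ and $\epsilon\in\{0,1\}^d$. It sends $x$ to $x''=\lfloor x'+h_k\epsilon\rfloor_{k-1}$, and $y$ to the analogous point $y''$. Fix $U$. If $z'=0$, then $x''=y''$, and neither level receives a contribution. Otherwise average over $\epsilon$, with $X=v(y'')-v(x'')$ and $\ell=|y''-x''|_1$. By \eqref{2.5} for the grids $G_k$ and $G_{k-1}$, we have $\bar X=v(y')-v(x')$ and $\bar\ell=|z'|_1$. Thus \eqref{3.3} proves \eqref{3.1} term by term in \eqref{2.6}.

It follows that $a_k-a$ is semidefinite on $\M_k$, so it suffices to prove \eqref{3.2} for $u=v$. Let $\nu(z)e(z)$ be the contribution of $z$ to $a_k(u,u)-a(u,u)$. We use the bound $\|\Delta_yu\|_l\le C|y|_1\|\nabla u\|$, valid for $y\in G_l$ and $l\ge k$.

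Case 1: $|z|_1\le h_k$. Dropping the contribution to $a$ and using \eqref{2.7} and \eqref{2.5}, we obtain
$e(z)\le C|z|_1\E|z'|_1\|\nabla u\|^2=C|z|_1^2\|\nabla u\|^2$.

Case 2: $|z|_1>h_k$. By \eqref{3.3} and \eqref{2.5},
\begin{align*}
e(z)&\le Ch^d\sum_x\E\Big|u(y')-u(x')-\frac{|z'|_1}{|z|_1}\Delta_zu(x)\Big|^2\\
&\le Ch^d\sum_x\E|u(x')-u(x)|^2+C\frac{h_k^2}{|z|_1^2}\|\Delta_zu\|_J^2 .
\end{align*}
Both $x$ and $x'$ lie in the cell $K=\lfloor x\rfloor_k+[0,h_k]^d$, on which $u$ is multilinear. Hence $|u(x')-u(x)|^2\le Ch_k^{2-d}\|\nabla u\|^2_{L^2(K)}$, and $e(z)\le Ch_k^2\|\nabla u\|^2$.

In both cases $e(z)\le Ch_k^2\theta_k(z)^2\|\nabla u\|^2$. Summing over $z$ gives \eqref{3.2}.
\end{proof}

\begin{lemma}\label{l3.2}
Let $0\le j\le k$, and for $p\in G_j$ let $K_p=\{x\in G_k:|x-p|_\infty\le2h_j\}$. Let $F$ be finitely supported on $G_k$, and let $F_p$ be its mean over a subset containing at least half of the points of $K_p$. Then
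\begin{equation}\label{3.4}
\sum_{p\in G_j}h_k^d\sum_{x\in K_p}|F(x)-F_p|^2\le C\osc_k(F,h_j)^2 .
\end{equation}
Moreover, for each $g\in\M_k$ there is $\Pi_jg\in\M_j$ with
\begin{equation}\label{3.5}
\|g-\Pi_jg\|+h_j\|\nabla\Pi_jg\|\le C\osc_k(g,h_j).
\end{equation}
\end{lemma}
\begin{proof}
For $x\in K_p$, Jensen's inequality gives
$|F(x)-F_p|^2\le\frac2{\#K_p}\sum_{y}|\Delta_yF(x)|^2$, where $y\in G_k$ and $|y|_\infty\le4h_j$. There are at most $2^d\#K_p$ such $y$, and each $x$ lies in at most $5^d$ sets $K_p$. This proves \eqref{3.4}.

For $p\in\Omega$, let $g_p$ be the mean of $g$ over $K_p$. For $p\notin\Omega$, let $g_p=0$. This is the mean over $K_p\setminus\Omega$, which contains at least half of $K_p$. Put $\Pi_jg=\sum_pg_p\phi_p^j$. Since $|g(x)-\Pi_jg(x)|^2\le\sum_p\phi_p^j(x)|g(x)-g_p|^2$, the first term in \eqref{3.5} is bounded by \eqref{3.4}. The square of the second is at most $Ch_j^d\sum|g_p-g_q|^2$, summed over neighboring nodes $p,q$. Average the inequality $|g_p-g_q|^2\le2|g(x)-g_p|^2+2|g(x)-g_q|^2$ over $K_p\cap K_q$, which has at least $(h_j/h_k)^d$ points, and apply \eqref{3.4} again.
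\end{proof}

The next proof is a $K$-functional argument of the kind used in \cite{Oswald}, applied to each bond length separately. A comparison of a nonlocal energy with a single $K$-functional appears in \cite{LNZZ}.

\begin{lemma}\label{l3.3}
For all $v\in\M_J$, we have $\|v\|_*^2\le Ca(v,v)$.
\end{lemma}
\begin{proof}
We first recall the classical inequality
\begin{equation}\label{3.6}
\sum_{j=1}^Jh_j^{-2}\|(I-Q_{j-1})g\|^2\le4\|\nabla g\|^2,\qquad g\in\M_J .
\end{equation}
For $d=1$, let $g_l$ be the difference of the nodal interpolants of $g$ on $G_l$ and $G_{l-1}$. The derivatives $g_l'$ are mutually orthogonal, and $\|(I-Q_{j-1})g\|\le\sum_{l\ge j}\|g_l\|\le\sum_{l\ge j}h_l\|g_l'\|$. Young's inequality gives \eqref{3.6}. For $d>1$, $Q_{j-1}$ is a product of commuting one-dimensional projections $Q^{(\alpha)}$, and we use $\|(I-Q_{j-1})g\|^2\le\sum_\alpha\|(I-Q^{(\alpha)})g\|^2$.

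Now fix $z\in G_J\setminus\{0\}$. Let $l\ge0$ be the smallest index with $h_l\le|z|_1$, and put $g=\Pi_lv$. Either $|z|_1<2h_l$, or $l=0$ and $g=0$. By \eqref{3.6} and \eqref{3.5},
\[
\sum_j\theta_j(z)^2\|W_jv\|^2\le2\|v-g\|^2+8|z|_1^2\|\nabla g\|^2\le C\osc_J(v,|z|_1)^2 .
\]
Multiply by $\nu(z)$, sum over $z$, and use (A2).
\end{proof}

\begin{lemma}\label{l3.4}
Let $1\le i\le j\le k\le J$, $u\in\M_i$ and $w\in W_j\M_J$. Then
\[
|a_k(u,w)|\le C2^{-(j-i)/2}\sqrt{\mu_i\mu_j}\,\|u\|\,\|w\| .
\]
\end{lemma}
\begin{proof}
The Galerkin case is contained in the case $k=J$, so we consider bond splitting.

Step 1. Let $\tau$ be a $C$-regular matrix function on $G_k$, let $z,z_0\in G_k$, and put $F=\tau\,(\Delta_zu)(\cdot+z_0)$. We claim that
\begin{equation}\label{3.7}
\osc_k(F,h_j)\le C2^{-(j-i)/2}\theta_i(z)\|u\| .
\end{equation}
The one-dimensional hat function of level $i$ has slope at most $1/h_i$, and its derivative has total variation $4/h_i$. Hence $\Delta_z\phi_p^i$ is $C\theta_i(z)$-regular. Write $F=\sum_{p\in G_i}F^p$ with $F^p=\tau u(p)(\Delta_z\phi_p^i)(\cdot+z_0)$. Then $F^p$ is $M_p$-regular, where $M_p=C\theta_i(z)|u(p)|$.

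Let $y=te_\alpha\in G_k$ with $0<t\le h_j$. On each grid line parallel to $e_\alpha$, we have $\sum|\Delta_yF^p|^2\le2M_p\cdot(t/h_k)M_p$. The support of $F^p$ lies in two cubes of side $2h_i$, so it meets at most $C(h_i/h_k)^{d-1}$ such lines. Thus $\|\Delta_yF^p\|_k^2\le CM_p^2h_jh_i^{d-1}$. The supports of the $\Delta_yF^p$ have bounded overlap, and so $\|\Delta_yF\|_k^2\le C(h_j/h_i)\theta_i(z)^2\|u\|_i^2$. The triangle inequality over the coordinate directions gives \eqref{3.7}.

Step 2. With $\tau$ and $z$ as above and $F=\tau\Delta_zu$, we claim that
\begin{equation}\label{3.8}
|(F,\Delta_zw)_k|\le C2^{-(j-i)/2}\theta_i(z)\theta_j(z)\|u\|\,\|w\| .
\end{equation}

Case 1: $|z|_1\le h_j$. On $G_k$, the function $\Delta_z\phi_p^j$ is supported in $K_p$, is bounded by $\theta_j(z)$, and has sum zero. With $F_p$ the mean of $F$ over $K_p$, \eqref{3.4} gives
\[
|(F,\Delta_zw)_k|\le\theta_j(z)\sum_{p\in G_j}|w(p)|\,h_k^d\sum_{x\in K_p}|F(x)-F_p|\le C\theta_j(z)\|w\|\osc_k(F,h_j).
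\]
Now apply \eqref{3.7}.

Case 2: $|z|_1>h_j$, so that $\theta_j(z)=1$. We have $(F,\Delta_zw)_k=(g,w)_k$, where $g\in\M_k$ has the nodal values $1_\Omega F(\cdot-z)-1_\Omega F$. Since $1_\Omega$ is $2$-regular, Step 1 applies to both terms, and $g$ satisfies \eqref{3.7}. The mass matrix replaces $g(x)$ by a fixed convex combination of the values $g(x+y)$, $|y|_\infty\le h_k$. Therefore $|(g,w)_k-(g,w)|\le C\osc_k(g,h_k)\|w\|$. Since $w$ is orthogonal to $\M_{j-1}$, \eqref{3.5} gives
\[
|(g,w)|=|(g-\Pi_{j-1}g,w)|\le C\osc_k(g,h_j)\|w\| .
\]
This proves \eqref{3.8}.

Step 3. The function $\sigma(\cdot+s-U,z)$ is $\Lambda$-regular on $G_k$, so \eqref{3.8}, with $z'$ in place of $z$, applies to every term of \eqref{2.7}. By \eqref{2.5}, for every $l$,
\[
\E\Big[\frac{|z|_1}{|z'|_1}\theta_l(z')^2\Big]\le\min\Big(d+1,\frac{|z|_1\E|z'|_1}{h_l^2}\Big)\le(d+1)\theta_l(z)^2 .
\]
The Cauchy--Schwarz inequality in $(z,s,U)$ finishes the proof.
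\end{proof}

\begin{lemma}\label{l3.5}
For $1\le k\le J$ and $v\in\M_k$,
\begin{gather}
c\|v\|_*^2\le a(v,v)\le a_k(v,v)\le C\|v\|_*^2,\label{3.9}\\
c\mu_k\|v\|_k^2\le(D_kv,v)_k\le C\mu_k\|v\|_k^2.\label{3.10}
\end{gather}
Moreover, $1\le\lambda_{\max}(D_k^{-1}A_k)\le C$, and $\lambda_{\max}(D_k^{-1}A_k)\le2$ for bond splitting.
\end{lemma}
\begin{proof}
The three inequalities in \eqref{3.9} follow from Lemma \ref{l3.3}, from \eqref{3.1}, and from Lemma \ref{l3.4} with Young's inequality. In particular, $a_k(v,v)\le C\mu_k\|v\|^2$.

It suffices to prove \eqref{3.10} for $v=\zeta\phi_p^k$, for which $(D_kv,v)_k=a_k(v,v)$. The upper bound has just been shown. On a cell of $G_{k-1}$ containing $p$, the function $\phi_p^k$ is not multilinear. Up to scaling there are finitely many configurations, so $\|W_kv\|=\operatorname{dist}(v,\M_{k-1})\ge c\|v\|$. Now \eqref{3.9} gives the lower bound. These estimates also show that $1\le\lambda_{\max}(D_k^{-1}A_k)\le C$.

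Finally, inserting $|v(y')-v(x')|_\sigma^2\le2|v(x')|_\sigma^2+2|v(y')|_\sigma^2$ in \eqref{2.6} gives $A_k\le2D_k$.
\end{proof}

Define $\mathcal A:\M_J\to\M_J$ by $(\mathcal Au,v)=a(u,v)$. We show that its resolvent moves little energy between distant levels. The proof conjugates by an exponential weight, as in Combes and Thomas \cite{CT}, with the level index in place of the space variable.

\begin{lemma}\label{l3.6}
There is $\varepsilon=\varepsilon(d,\Lambda)\in(0,1/8]$ such that the norms
\[
N_k(v)^2=\sum_{j=1}^J4^{-\varepsilon|j-k|}\mu_j\|W_jv\|^2
\]
satisfy $N_k\big((I+t\mathcal A)^{-1}v\big)\le CN_k(v)$ for all $v\in\M_J$, $t\ge0$ and $1\le k\le J$.
\end{lemma}
\begin{proof}
Put $\rho_j=2^{-\varepsilon|j-k|}$ and $T=\sum_j\rho_jW_j$. Then $T$ is self-adjoint in $L^2$, and $N_k(v)=\|Tv\|_*$. For $u,\varphi\in\M_J$,
\[
a(u,T^2\varphi)-a(Tu,T\varphi)=\sum_{i,j}\Big(\frac{\rho_j}{\rho_i}-1\Big)\rho_i\rho_j\,a(W_iu,W_j\varphi).
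\]
We have $|\rho_j/\rho_i-1|\le2^{\varepsilon|i-j|}-1$ and $\sum_{l\in\mathbb Z}(2^{\varepsilon|l|}-1)2^{-|l|/2}\le C\varepsilon$ for $\varepsilon\le1/8$. By Lemma \ref{l3.4} and Young's inequality,
\begin{equation}\label{3.11}
|a(u,T^2\varphi)-a(Tu,T\varphi)|\le C\varepsilon N_k(u)N_k(\varphi).
\end{equation}
Let $t>0$ and $u=(I+t\mathcal A)^{-1}v$. Then $t\,a(u,T^2(u-v))=-\|T(u-v)\|^2\le0$. Together with \eqref{3.9} and \eqref{3.11}, this gives
\[
(c-C\varepsilon)N_k(u)^2\le a(u,T^2u)\le a(u,T^2v)\le CN_k(u)N_k(v).
\]
The constants do not depend on $\varepsilon$, so we may choose it with $C\varepsilon\le c/2$.
\end{proof}

We now construct the multilevel decomposition. With the usual choice $v_k=Q_kv$, a smooth component of $v$ would be counted in the last sum below once for every level on which $\mu_k$ stagnates. We avoid this by damping $v$ a little more on each level.

\begin{lemma}\label{l3.7}
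For each $v\in\M_J$ there are $v_k\in\M_k$, $1\le k\le J$, with $v_J=v$ and
\[
\max_ka_k(v_k,v_k)+\sum_{k=2}^J\mu_k\|v_k-v_{k-1}\|_k^2+\sum_{k=2}^J\mu_k^{-1}\|A_kv_{k-1}\|_k^2\le Ca(v,v).
\]
\end{lemma}
\begin{proof}
Define
\[
u(t)=(I+t\mathcal A)^{-1}v,\qquad t_k=\sum_{j=k+1}^J\mu_j^{-1},\qquad u_k=u(t_k),\qquad v_k=Q_ku_k .
\]
Expansion in eigenvectors of $\mathcal A$ shows that $a(u(t),u(t))\le a(v,v)$, that $\|\mathcal Au(t)\|$ is nonincreasing, and that
\[
\|u'(t)\|\le\|\mathcal Au(t)\|,\qquad\int_0^\infty\|\mathcal Au(t)\|^2dt=a(v,v).
\]
The interval $[t_k,t_{k-1}]$ has length $\mu_k^{-1}$. Hence
\begin{equation}\label{3.12}
\sum_{k=2}^J\big(\mu_k\|u_k-u_{k-1}\|^2+\mu_k^{-1}\|\mathcal Au_{k-1}\|^2\big)\le2a(v,v).
\end{equation}
Lemmas \ref{l3.6} and \ref{l3.3} give
\begin{equation}\label{3.13}
\sum_{k=2}^J\big(N_k(u_k)^2+N_k(u_{k-1})^2\big)\le C\sum_{k=1}^JN_k(v)^2\le C\|v\|_*^2\le Ca(v,v).
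\end{equation}

By \eqref{3.9}, $a_k(v_k,v_k)\le C\|u_k\|_*^2\le Ca(v,v)$. Next, $v_k-v_{k-1}=W_ku_k+Q_{k-1}(u_k-u_{k-1})$ and $\mu_k\|W_ku_k\|^2\le N_k(u_k)^2$. So the first sum in the lemma is bounded by \eqref{3.12} and \eqref{3.13}.

For the second sum, fix $k$ and put $w_j=W_ju_{k-1}$. For $\varphi\in\M_k$,
\begin{equation}\label{3.14}
a_k(v_{k-1},\varphi)=(\mathcal Au_{k-1},\varphi)-\sum_{j\ge k}a(w_j,\varphi)+\sum_{j<k}(a_k-a)(w_j,\varphi).
\end{equation}
We claim that the term with index $j$ has modulus at most $C2^{-|j-k|/4}\sqrt{\mu_j\mu_k}\,\|w_j\|\,\|\varphi\|$.

Case 1: $j\ge k$. This follows from Lemma \ref{l3.4} for the form $a_J=a$.

Case 2: $j<k$. Put $l=\lfloor(j+k)/2\rfloor$ and write $\varphi=Q_l\varphi+\sum_{i=l+1}^kW_i\varphi$. By \eqref{3.2} and $\mu_k\le4^{k-j}\mu_j$,
\[
|(a_k-a)(w_j,Q_l\varphi)|\le C\mu_k2^{j-k}2^{l-k}\|w_j\|\,\|\varphi\|\le C2^{-(k-j)/2}\sqrt{\mu_j\mu_k}\,\|w_j\|\,\|\varphi\| .
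\]
Lemma \ref{l3.4}, applied to $a_k$ and $a$ separately, gives
\[
\sum_{i=l+1}^k|(a_k-a)(w_j,W_i\varphi)|\le C\sum_{i>l}2^{-(i-j)/2}\sqrt{\mu_j\mu_k}\,\|w_j\|\,\|\varphi\| .
\]
Since $l+1-j\ge(k-j)/2$, the claim follows.

As $\varepsilon\le1/8$, the Cauchy--Schwarz inequality bounds the two sums in \eqref{3.14} by $C\sqrt{\mu_k}N_k(u_{k-1})\|\varphi\|$. Taking $\varphi=A_kv_{k-1}$, we find
\[
\mu_k^{-1}\|A_kv_{k-1}\|_k^2\le C\mu_k^{-1}\|\mathcal Au_{k-1}\|^2+CN_k(u_{k-1})^2 .
\]
Now sum over $k$ and use \eqref{3.12} and \eqref{3.13}.
\end{proof}

We can now prove the main result. Inequality \eqref{3.1} is the comparison condition of Bramble, Pasciak and Xu \cite{BPX}. The telescoping step below is a version, for non-Galerkin forms, of the duality behind the Xu--Zikatanov identity \cite{XZ}.

\begin{theorem}\label{t3.8}
Let $A_J$ be defined by \eqref{2.3} on $\Omega=(0,b)^d$, and assume {\rm(A1)} and {\rm(A2)}. Let the coarse matrices be generated by bond splitting or by the Galerkin approach. Let $\eta_0\ge\max_k\lambda_{\max}(D_k^{-1}A_k)$ and $0<\omega_1,\omega_2\le2/\eta_0$, and put $\eta_i=\omega_i(2-\omega_i\eta_0)$. Then, for each $i\in\{1,2\}$ with $m_i\ge1$, Algorithm 1 satisfies
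\[
\|I-B_JA_J\|_{A_J}\le\sqrt{1-\frac{\eta_i}{\kappa m_i}},
\]
where $\kappa$ depends only on $d$ and $\Lambda$. One may take $\eta_0=2$ for bond splitting, and $\eta_0=C(d,\Lambda)$ for the Galerkin approach.
\end{theorem}
\begin{proof}
The last assertion is part of Lemma \ref{l3.5}. For $r,v\in\M_k$, let
\[
\Gamma_k(r,v)=2(r,v)_k-a_k(v,v)=\|A_k^{-1}r\|_{A_k}^2-\|A_k^{-1}r-v\|_{A_k}^2,
\]
where $\|v\|_{A_k}^2=a_k(v,v)$. Then
\begin{equation}\label{3.15}
\Gamma_k(r,v+w)=\Gamma_k(r,v)+\Gamma_k(r-A_kv,w),\qquad
\Gamma_k(r,\omega_iD_k^{-1}r)\ge\eta_i(D_k^{-1}r,r)_k\ge0 .
\end{equation}

Case 1: $i=1$. Let $v\in\M_J$ and $r_J=A_Jv$. For $k>k_0$, let $y_k$ be the result of pre-smoothing with right-hand side $r_k$, and put $r_{k-1}=I_k^{k-1}(r_k-A_ky_k)$. By \eqref{3.15}, post-smoothing does not decrease $\Gamma_k(r_k,\cdot)$. Using \eqref{3.1} in the second line, we obtain
\begin{equation}\label{3.16}
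\begin{split}
\Gamma_k(r_k,B_kr_k)&\ge\Gamma_k(r_k,y_k)+\Gamma_k(r_k-A_ky_k,B_{k-1}r_{k-1})\\
&\ge\Gamma_k(r_k,y_k)+\Gamma_{k-1}(r_{k-1},B_{k-1}r_{k-1}).
\end{split}
\end{equation}
Let $r^{(1)}=r_k,r^{(2)},\dots,r^{(m_1)}$ be the residuals entering the pre-smoothing steps. Then
\[
y_k=\omega_1\sum_lD_k^{-1}r^{(l)},\qquad \Gamma_k(r_k,y_k)\ge\eta_1\sum_l(D_k^{-1}r^{(l)},r^{(l)})_k .
\]
Since $\eta_0\ge1$, we have $\omega_1\le2$ and $\eta_1\le1$. By \eqref{3.10} and the Cauchy--Schwarz inequality,
\[
\Gamma_k(r_k,y_k)\ge\frac{c\eta_1}{m_1}\big(\mu_k^{-1}\|r_k\|_k^2+\mu_k\|y_k\|_k^2\big).
\]
Iterating \eqref{3.16} therefore gives
\begin{equation}\label{3.17}
\|v\|_{A_J}^2-\|(I-B_JA_J)v\|_{A_J}^2=\Gamma_J(r_J,B_Jr_J)\ge\frac{c\eta_1}{m_1}S,
\end{equation}
where
\[
S=(A_{k_0}^{-1}r_{k_0},r_{k_0})_{k_0}+\sum_{k>k_0}\big(\mu_k^{-1}\|r_k\|_k^2+\mu_k\|y_k\|_k^2\big).
\]

Take $v_k$ from Lemma \ref{l3.7}. The definition of $r_{k-1}$ yields
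\[
(r_k,v_k)_k-(r_{k-1},v_{k-1})_{k-1}=(r_k,v_k-v_{k-1})_k+(y_k,A_kv_{k-1})_k .
\]
Summing over $k>k_0$ and using the Cauchy--Schwarz inequality and Lemma \ref{l3.7}, we get
\[
a(v,v)=(r_{k_0},v_{k_0})_{k_0}+\sum_{k>k_0}\big[(r_k,v_k-v_{k-1})_k+(y_k,A_kv_{k-1})_k\big]\le CS^{1/2}a(v,v)^{1/2}.
\]
Thus $S\ge c\,a(v,v)$, and \eqref{3.17} is the desired estimate.

Case 2: $i=2$. We have
\[
I-B_kA_k=(I-\omega_2D_k^{-1}A_k)^{m_2}(I-B_{k-1}I_k^{k-1}A_k)(I-\omega_1D_k^{-1}A_k)^{m_1}.
\]
By induction on $k$, its $A_k$-adjoint is the error operator of the cycle with $(m_1,\omega_1)$ and $(m_2,\omega_2)$ interchanged. An operator and its adjoint have the same norm, so Case 1 applies.
\end{proof}

\section{Convergence for the one-dimensional model}
Let $d=n=1$. Let $\gamma_\delta\ge0$ be nonincreasing on $(0,\infty)$, with
\begin{equation}\label{4.1}
0<\int_0^\infty\min(1,s^2)\gamma_\delta(s)\,ds<\infty .
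\end{equation}
This includes the constant kernel $3\delta^{-3}1_{(0,\delta)}$ of \cite{CD} and the kernels $s^{-1-\alpha}$, $0<\alpha<2$, with or without truncation or tempering. The scheme of \cite{CD,TD} with mesh size $h_k$ is
\begin{equation}\label{4.2}
(A_\delta^{h_k}u)(x)=\sum_{p\in G_k,\ p>0}c_p^k\big(2u(x)-u(x+p)-u(x-p)\big),\qquad
c_p^k=\frac1p\int_0^\infty\phi_p^k(s)\,s\,\gamma_\delta(s)\,ds .
\end{equation}

\begin{theorem}\label{t4.1}
There is an absolute constant $\kappa$ with the following property. Let $\gamma_\delta\ge0$ be nonincreasing and satisfy \eqref{4.1}. Let $A_k=A_\delta^{h_k}$ on every level, and let $0<\omega_1,\omega_2\le1$. Then, for each $i\in\{1,2\}$ with $m_i\ge1$,
\[
\|I-B_JA_J\|_{A_J}\le\sqrt{1-\frac{2\omega_i(1-\omega_i)}{\kappa m_i}} .
\]
\end{theorem}
\begin{proof}
The matrix $A_\delta^h$ has the form \eqref{2.3} with $\sigma=1$ and $\nu(\pm p)=c_p^J/2$. By \eqref{4.1}, $0<\sum_z\nu(z)<\infty$. Each function $g_p(s)=s\phi_p^J(s)/p$, $p>0$, has integral $h$. The difference $g_p-g_{p+h}$ changes sign once, from positive to negative, at some $s_0>0$. Hence
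\[
c_p^J-c_{p+h}^J=\int_0^\infty(g_p-g_{p+h})(s)\,\big(\gamma_\delta(s)-\gamma_\delta(s_0)\big)\,ds\ge0 .
\]
Lemma \ref{l2.1}(i), with $\delta_0=\infty$ and $\Lambda_0=1$, shows that (A1) and (A2) hold with an absolute constant.

It remains to identify the coarse matrices. In \eqref{2.7}, the fraction of shifts with $z'=p$ is $\phi_p^k(z)$. So bond splitting gives an operator of the form \eqref{4.2} whose weight at $p>0$ is
\[
\sum_{z\in G_J,\ z>0}c_z^J\,\frac zp\,\phi_p^k(z)=\frac1p\int_0^\infty\sum_{z>0}\phi_p^k(z)\phi_z^J(s)\,s\,\gamma_\delta(s)\,ds=c_p^k .
\]
Thus bond splitting coincides with doubling the mesh size, and Theorem \ref{t3.8} applies with $\eta_0=2$.
\end{proof}

The mesh doubling experiments in \cite{CD} use $(\omega_1,\omega_2)=(1,1/3)$ and need between 38 and 56 iterations for all the tested $h$ and $\delta$. Theorem \ref{t4.1} with $i=2$ covers that algorithm.

We have not computed $\kappa$. For the Galerkin TGM, however, the monotonicity of the weights turns the argument of \cite{CD} into a better explicit bound, valid for all these kernels. In the rest of this section, $N=2^J-1$, vectors carry the Euclidean inner product, and $L_j$ is the $N\times N$ Toeplitz matrix with symbol $2-2\cos jx$.

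\begin{proposition}\label{p4.2}
Let $\gamma_\delta$ be as in Theorem \ref{t4.1}. The Galerkin TGM for $A_\delta^h$, with one Jacobi post-smoothing step of weight $0<\omega<1$, has convergence factor at most $\sqrt{1-\eta/2}$, where $\eta=2\omega(1-\omega)$.
\end{proposition}
\begin{proof}
Write $c_j=c_{jh}^J$ and $a_0=2\sum_jc_j$, so that $D_J=a_0I$. Chen and Deng \cite{CD} proved that $\frac1q\sum_{j=1}^q\cos jx\le\cos^2(x/2)$ for all $q\ge1$ and all $x$. Consequently $\sum_{j\le q}L_j\ge\frac q2L_1$, and
\[
A_J=\sum_{q\ge1}(c_q-c_{q+1})\sum_{j=1}^qL_j\ge\frac12\sum_{q\ge1}q(c_q-c_{q+1})L_1=\frac{a_0}4L_1 .
\]
If $w\in\M_{J-1}$ interpolates $v$, then $\|v-w\|_{D_J}^2\le\frac{a_0}2v^TL_1v\le2\|v\|_{A_J}^2$. By \eqref{3.15}, a Jacobi step decreases $\|e\|_{A_J}^2$ by at least $\eta\|A_Je\|^2_{D_J^{-1}}$. We conclude as in Ruge and St\"uben \cite{RS}. The error $e$ after the coarse correction is $A_J$-orthogonal to $\M_{J-1}$, so
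\[
\|e\|_{A_J}^2\le\|A_Je\|_{D_J^{-1}}\min_{w\in\M_{J-1}}\|e-w\|_{D_J}\le\sqrt2\,\|A_Je\|_{D_J^{-1}}\|e\|_{A_J}.
\]
The decrease is therefore at least $\frac\eta2\|e\|_{A_J}^2$.
\end{proof}

The route to the V-cycle proposed in \cite{CD} is to verify
\begin{equation}\label{4.3}
\min_{w\in\M_{k-1}}\|v-w\|_{A_k}^2\le m_0\|A_kv\|_{D_k^{-1}}^2,\qquad v\in\M_k,
\end{equation}
with a uniform $m_0$. A boundary layer makes this impossible.

\begin{proposition}\label{p4.3}
For the constant kernel with $\delta=2h$ and all large $N$, inequality \eqref{4.3} with $k=J$ forces $m_0\ge cN$, where $c>0$ is an absolute constant.
\end{proposition}
\begin{proof}
By \eqref{4.2}, $32h^2A_J=12L_1+5L_2$. Since \eqref{4.3} is invariant under scaling, we take $A_J=12L_1+5L_2$. Let $q\in(-1,0)$ solve $q+q^{-1}=-22/5$. The stencil annihilates the sequences $1$, $i$ and $q^i$, and hence also
\[
y_i=i+\frac q{q-1}(1-q^i),\qquad\text{for which } y_0=y_{-1}=0 .
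\]
Put $v_i=\chi(i/N)y_i$, where $\chi$ is smooth, equal to $1$ on $(-\infty,1/4]$ and equal to $0$ on $[1/2,\infty)$. Then $(A_Jv)_i=0$ for $i\le N/4-2$. In the other rows, $y$ is affine up to an exponentially small term, so $(A_Jv)_i=O(1/N)$. Thus $\|A_Jv\|^2_{D_J^{-1}}=O(1/N)$.

On the other hand, the fine nodal values of any $w\in\M_{J-1}$ satisfy $2w_1=w_2$. For $e=v-w$ we obtain
\[
\|e\|_{A_J}^2\ge12\big(e_1^2+(e_2-e_1)^2\big)\ge6(2e_1-e_2)^2=6(2y_1-y_2)^2=6q^2(q-1)^2 .
\]
This is a positive constant independent of $N$.
\end{proof}

\section{Conclusions}
The uniform two-grid estimate for the constant kernel extends to the V-cycle with one Jacobi step, to all nonincreasing kernels, and to coarse matrices obtained by doubling the mesh size. Under (A1) and (A2), it extends further to heterogeneous scalar and vector models in any dimension, with Galerkin or bond splitting coarse matrices. The proof uses neither the Toeplitz structure nor the approximation property \eqref{4.3}.

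The analysis is restricted to uniform grids on a cube, and $\kappa$ depends on the contrast and variation of the coefficient through $\Lambda$. Our bound does not capture any gain from additional smoothing steps. For $d\ge2$, we do not claim that bond splitting coincides with the rediscretization of a given quadrature scheme.

\end{document}
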